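\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bigo}{\mathcal{O}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{Lower and Upper Bounds for Cutting Techniques\\ in Controlling Palletizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the {\sc FIFO Stack-Up} problem, $n$ bins wait in $k$ sequences and must be
put onto $m$ pallets such that at most $p$ pallets are open at any time. Gurski,
Rethmann, and Wanke solve it by a breadth first search on up to $(m+2)^k$
configurations, which they speed up by cutting off configurations. We ask how
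many configurations per level such a search must keep, if it knows $p$ and its
cuts depend only on a bounded lookahead into the sequences.

For exact solutions at least $\binom{\lceil p/2\rceil+k-3}{k-1}$ configurations
are necessary ($k\geq2$, $p\geq5$), and $k^{\bigo(k)}p^{4k}$ are sufficient,
regardless of $m$. Thus the answer is $p^{\Theta(k)}$ for $p>k^2$. For
approximate solutions there is a threshold at ratio $2$. This ratio is attained
with $k$ configurations, while ratio $2-\varepsilon$ requires
$2^{\varepsilon k/4-2}$. With a single configuration the best deterministic
ratio is $k$, which answers a question of the same authors on on-line
algorithms. The lower bounds need no complexity assumption and hold for two bins
per pallet. Our exact cutting rule also yields an algorithm of running time
$(kp)^{\bigo(k)}\cdot n$ and a randomized fixed-parameter approximation scheme
for the parameter $k$.
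\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A multi-line palletizer takes bins from $k$ buffer conveyors and stacks them
onto pallets. Only the first bin of each conveyor is accessible. Every bin
belongs to a prescribed pallet, and a pallet occupies a stack-up place from its
first bin to its last. The {\sc FIFO Stack-Up} problem is to find an order of
the bins for which $p$ places suffice.

The problem is NP-complete and amounts to computing the directed pathwidth of
an associated digraph \cite{GRW16}. Let $n$ be the number of bins, $m$ the
number of pallets, and $N$ the maximum length of a sequence. Dynamic programming
takes time $\bigo(k(N+1)^k)$ \cite{GRR18,GRW16}. Algorithms for directed
pathwidth give bounds that are exponential in $p$ \cite{KKT15,Tam11} or slightly
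subexponential in $m$ \cite{Tan}. In \cite{GRW15}, Gurski, Rethmann, and Wanke
obtain time $\bigo(n^2(m+2)^k)$ by a breadth first search on their
{\em decision graph}. To solve large instances they add a {\em cutting
technique}, which discards on each level the configurations with more than $p$
open pallets. They also ask whether there is a competitive on-line algorithm
that sees only the next $c$ bins of each sequence.

An on-line algorithm is a search that cuts off all configurations of a level
but one. At the other extreme, the cut of \cite{GRW15} may leave
$\Omega(m^{k-1})$ configurations for fixed $k$, even if $p=1$. We study the
range in between. Section~\ref{sec-prel} defines {\em cutting rules}. These are
level by level searches that know $p$, have a bounded lookahead, and may spend
any amount of time on deciding what to keep. The {\em width} of a rule is the
number of partial solutions it keeps per level.

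Section~\ref{sec-lower} contains our lower bounds. For $p\geq5$ an exact rule
needs width $\binom{\lceil p/2\rceil+k-3}{k-1}$, and a rule of ratio
$2-\varepsilon$ needs width $2^{\varepsilon k/4-2}$. For randomized rules both
bounds are multiplied by the success probability. A deterministic rule of width
$w$ has ratio at least $\lceil k/w\rceil$. These bounds hold for every lookahead
that depends only on $k$ and $p$. They concern cutting rules, not arbitrary
algorithms.

In Section~\ref{sec-approx} we attain ratio $k$ with width $1$ and ratio $2$
with width $k$. So the required width jumps from linear to exponential in $k$
at ratio $2$, and the best deterministic competitive ratio is exactly $k$. In
Section~\ref{sec-exact} we give an exact rule of width $k^{\bigo(k)}p^{4k}$.
Hence better cuts can replace the base $m$ by a polynomial in $k$ and $p$, but
the exponent must remain linear in $k$. Section~\ref{sec-fpt} turns this rule
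into an algorithm of running time $(kp)^{\bigo(k)}\cdot n$. We know of no
earlier bound that is linear in $n$ and polynomial in $p$ for every fixed $k$.
We also obtain a randomized $(1+\varepsilon)$-approximation in time
$(k/\varepsilon)^{\bigo(k)}n^{\bigo(1)}$.

Several ingredients come from elsewhere. Cutting rules are akin to priority
branching trees \cite{ABBIMP11}, whose lower bounds also use inputs with a
common beginning, and to parallel on-line algorithms \cite{FGKS19}. Pruning by
submodularity is the commitment technique of Tamaki \cite{Tam11}, see also
\cite{KKT14}. Our Lemma~\ref{lem-rearr} adapts known arguments on peaks and
valleys of schedules \cite{KLMU18,Liu87} and on typical sequences \cite{BK96}.
The closest is the theorem of Jin et al.\ \cite{JPSVW23} that an isolated part
of a task graph can be replaced by a dominant schedule. What we add in
Section~\ref{sec-exact} is a proof that a compressible part can be found
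whenever there are too many configurations.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem Statement}\label{sec-prel}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $Q=(q_1,\ldots,q_k)$, $k\geq2$, be a list of sequences of bins, and let $E$
be the set of all $n$ bins. Each bin belongs to one of the pallets
$1,\ldots,m$. As in \cite{GRW15}, each pallet has at least two bins. We write a
sequence as the word of its pallets.

A {\em configuration} is a set $x\subseteq E$ of removed bins which consists of
a prefix of each sequence. The length of the prefix of $q_i$ is $x_i$, and
$x+e_i$ arises by adding the next bin of $q_i$. A pallet is {\em open} in a set
$X\subseteq E$ if it has a bin in $X$ and a bin outside $X$. Let $f(X)$ be the
number of open pallets. Then $f(X)=f(E\setminus X)$, and $f$ is
{\em submodular}:
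\begin{equation}\label{eq-sub}
f(X\cap Y)+f(X\cup Y)\leq f(X)+f(Y).
\end{equation}
This inequality holds for each pallet separately, so it remains true if only
some of the pallets are counted.

A {\em path} is a sequence of configurations, each of which adds one bin to its
predecessor. Its {\em cost} is the maximum of $f$ along it. For a path $P$ and a
configuration $z$, the paths $P\cup z$ and $P\cap z$ are formed elementwise,
dropping repetitions. A {\em processing} is a path from $\emptyset$ to $E$, and
$\opt(Q)$ is the least cost of a processing.

\begin{description}
\item[Name] {\sc FIFO Stack-Up}
\item[Instance] A list $Q$ of $k$ sequences and a positive integer $p$.
\item[Question] Is $\opt(Q)\leq p$?
\end{description}

The {\em level} of a configuration is the number of pallets that have a bin in
it. A {\em cutting rule with lookahead} $c\geq0$ is given $k$ and a number
$p\geq\opt(Q)$. It starts with the set $L_0$ that contains only the trivial
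path at $\emptyset$, and works in rounds $\ell=1,\ldots,m$.
\begin{enumerate}[(1)]
\item It is shown the longest prefix of each sequence that contains bins of at
most $\ell+c$ pallets. For each pallet shown it learns the total number of bins.
\item It chooses a nonempty set $L_\ell$ of paths ending on level $\ell$, each
of which extends a path of $L_{\ell-1}$.
\end{enumerate}
The rule has {\em width} $w$ if always $|L_\ell|\leq w$. Its {\em cost} is the
least cost of a path in $L_m$. Such a path has opened all pallets and can be
completed at no further cost. The rule has {\em ratio} $r$ if its cost is always
at most $rp$, and it is {\em exact} if it has ratio $1$.

Even for $c=0$ a rule sees every bin of every configuration of level $\ell$,
including those it has cut off. An on-line algorithm that sees the next $c$ bins
of each sequence and knows the sizes of their pallets is a rule of width $1$
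with lookahead $c$.

\begin{remark}
An arc of the decision graph of \cite{GRW15} opens one pallet and then removes
bins of open pallets as long as possible. A search that keeps $w$ vertices per
level of this graph has width $w$, since one cheapest path per vertex suffices.
Conversely, removing bins of open pallets as early as possible preserves the
order in which the pallets are opened and does not increase the cost
\cite{GRW16}. So all our bounds apply to searches on the decision graph.
\end{remark}

A {\em filler} is a word $[t_1,t_1,t_2,t_2,\ldots]$ on pallets that occur
nowhere else.

\begin{example}
Let each sequence be a filler on $m/k$ pallets. Then $\opt(Q)=1$, and no vertex
of the decision graph has an open pallet. The cut of \cite{GRW15} keeps all
$\binom{m/k+k-1}{k-1}$ vertices of level $m/k$.
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
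\section{Lower Bounds}\label{sec-lower}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In this section the lookahead $c$ is an arbitrary function of $k$ and $p$. All
instances have exactly two bins per pallet.

\subsection{The Instances}

We force a rule to choose a position in each of the first $k-1$ sequences. The
last sequence then freezes these positions, and only much later reveals which
choice was right.

Let $H,S,G$ be positive integers with $H\geq S+2$, and let $p=H+S+1$. Thus
$p<2H$. We use words $W_{i,j}$, $R_i$, and $C$ of $H$ pallets each, a word $T$
of $S+1$ pallets, and single pallets $u_{i,j}$, called {\em tokens}, where
$1\leq i<k$ and $1\leq j\leq G$. All these pallets are distinct. Let $\ell_0-1$
be their number, and let $J$ be a filler on $\ell_0+c$ pallets.

Consider a vector $a\in\{0,\ldots,G\}^{k-1}$ whose sum $|a|$ is at most $S$.
Split the word $u_{i,1}\cdots u_{i,G}R_i$ into $P_iP'_i$, where
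$P_i=u_{i,1}\cdots u_{i,a_i}$ if $a_i<G$, and $P_i$ is the whole word if
$a_i=G$. The instance $Q_a$ consists of
\begin{align*}
q_i&=(W_{i,1}\,u_{i,1}\,W_{i,1})\cdots(W_{i,G}\,u_{i,G}\,W_{i,G})\;R_i
  \qquad(1\leq i<k),\\
q_k&=C\;J\;P_1\cdots P_{k-1}\;T\;T\;C\;P'_1\cdots P'_{k-1}.
\end{align*}

\begin{example}
For $k=2$, $H=3$, and $S=G=1$ we have $p=5$ and $q_1=WuWR$. The second sequence
is $CJTTCuR$ in $Q_0$ and $CJuRTTC$ in $Q_1$. With five places, the word $WuW$
has to be removed before the filler in $Q_1$, and this must not be done in
$Q_0$.
\end{example}

\begin{lemma}
$\opt(Q_a)=p$.
\end{lemma}

\begin{proof}
Every processing has all pallets of $C$ and $T$ open at some moment, so
$\opt(Q_a)\geq p$. For the converse, first remove the first $a_i$ bracketed
groups of each $q_i$, $i<k$. This costs at most $H+S$ and leaves $|a|$ tokens
open. Next remove $CJP_1\cdots P_{k-1}$, closing each pallet of a word $R_i$
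immediately from $q_i$. This costs at most $H+S+1$ and leaves only $C$ open.
Removing $TTC$ costs $p$ and leaves nothing open. Finally remove the rests of
$q_1,\ldots,q_{k-1}$ in this order, closing each token and each pallet of $R_i$
immediately from $q_k$. This costs at most $H+1$.
\end{proof}

A configuration $x$ of level $\ell_0$ contains some bin of $J$, but not all of
them. Let $s_i(x)$ be the number of tokens it has removed from $q_i$, $i<k$.

\begin{lemma}\label{lem-frozen}
Let $x$ be a configuration of level $\ell_0$ on a processing of $Q_a$ of cost
less than $2H$. Then $|s(x)|<H$, and $s_i(x)=G$ whenever $a_i=G$. If the cost is
$p$, then $s(x)=a$.
\end{lemma}

\begin{proof}
In $x$ the pallets of $C$ and $|s(x)|$ tokens are open, so $|s(x)|<H$. Let $x'$
be the configuration in which the first copy of $T$ has just been removed. From
$x$ to $x'$ all of $C$ is open. No token $u_{i,j}$ is removed from $q_i$ in this
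period, since then $W_{i,j}$ would be open as well, for a cost of $2H$.

If $s_i(x)<G=a_i$, then all of $C$ and $R_i$ are open in $x'$, which is again
impossible. Moreover, $\sum_i|s_i(x)-a_i|$ tokens are open in $x'$, in addition
to the $p$ pallets of $C$ and $T$.
\end{proof}

\subsection{Exact Rules and Ratios Below Two}

Up to round $\ell_0$ a rule sees nothing behind $J$. For fixed random choices
it therefore builds the same set $L_{\ell_0}$ for all $a$. Suppose that we draw
$a$ uniformly from a set of $\alpha$ vectors, and that each configuration of
level $\ell_0$ lies on a sufficiently cheap processing for at most $\beta$ of
them. Then a rule of width $w$ succeeds with probability at most
$w\beta/\alpha$. If it succeeds with probability at least $\delta$ on every
instance, we get
\begin{equation}\label{eq-count}
w\geq\delta\alpha/\beta.
\end{equation}

\begin{theorem}\label{th-exact-lb}
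Let $k\geq2$ and $p\geq5$. A possibly randomized cutting rule that attains cost
$p$ with probability at least $\delta$ on every instance with $k$ sequences and
$\opt(Q)=p$ has width at least
\[
\delta\cdot\binom{\lceil p/2\rceil+k-3}{k-1}.
\]
\end{theorem}

\begin{proof}
Take $H=\lfloor p/2\rfloor+1$ and $S=G=\lceil p/2\rceil-2$. There are
$\alpha=\binom{S+k-1}{k-1}$ vectors with $|a|\leq S$, and Lemma~\ref{lem-frozen}
gives $\beta=1$ in (\ref{eq-count}).
\end{proof}

\begin{theorem}\label{th-two-lb}
Let $k\geq2$ and $0<\varepsilon\leq1$. There are arbitrarily large $p$ for which
the following holds. A possibly randomized cutting rule that attains cost at
most $(2-\varepsilon)p$ with probability at least $\delta$ on every instance
with $k$ sequences and $\opt(Q)=p$ has width at least
$\delta\cdot2^{\varepsilon k/4-2}$.
\end{theorem}

\begin{proof}
Let $b=\lfloor(k-1)/2\rfloor$ and
$r=\lfloor\varepsilon b/2\rfloor\geq\varepsilon k/4-2$. We may assume $r\geq1$.
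Take $H=Gb$ and $S=Gr$. Since $(2-\varepsilon)(b+r)\leq2b-\varepsilon r<2b$, all
large $G$ satisfy $(2-\varepsilon)p<2H$, as well as $H\geq S+2$.

Use the $\alpha=\binom{k-1}{r}$ vectors with $r$ entries $G$ and all other
entries $0$. By Lemma~\ref{lem-frozen}, a configuration $x$ is useful for $a$
only if $s(x)$ has fewer than $b$ entries $G$ and these include the nonzero
entries of $a$. So we can take $\beta=\binom{b}{r}$, and
$\alpha/\beta\geq((k-1)/b)^r\geq2^r$.
\end{proof}

\subsection{Narrow Rules}

\begin{theorem}\label{th-narrow}
Let $k,p\geq2$. Every deterministic cutting rule of width $w$ has cost at least
$\lceil k/w\rceil(p-1)$ on some instance with $k$ sequences and $\opt(Q)=p$.
\end{theorem}

\begin{proof}
Let $U_i$ and $R_i$ be words of $p-1$ new pallets each, and let $J_i$ be
nonempty fillers. For one index $j$ the sequence $q_j$ will be $U_jJ_jU_j$,
followed by all $R_i$ with $i\neq j$. The other sequences will be
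$q_i=U_iJ_iR_iU_i$. Then $\opt(Q)=p$: remove $U_jJ_jU_j$ and then the other
sequences one by one, closing the pallets of $R_i$ immediately from $q_j$.

We choose $j$ and the filler lengths while the rule runs. Initially all
sequences are {\em live}. A live sequence is shown as $U_i$ followed by as much
filler as is needed. In each phase we run the rule to a new level that exceeds
$k(p-1)$ plus the number of pallets in sequences that are no longer live. Every
kept path has then removed $U_i$ from some live sequence. If more than $w$
sequences are live, we select $w$ of them, including one such sequence for each
kept path. We end their fillers one pallet behind the part shown and append
$R_iU_i$. These sequences are no longer live.

In phase $\lceil k/w\rceil$ at most $w$ sequences are live. At its end we choose
$j$ among them and complete the instance, again ending the fillers behind the
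parts shown. Every path kept at this moment has removed the first copy of $U_i$
from $\lceil k/w\rceil$ different sequences, and has not passed $J_j$. For each
of these sequences all of $U_i$ or all of $R_i$ is open.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Approximate Cutting Rules}\label{sec-approx}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Call a configuration {\em reachable} if a path of cost at most $p$ leads to it
from $\emptyset$. An index $i$ is {\em ready} at a configuration $h$ if there is
a reachable $y\subseteq h+e_i$ with $y_i=h_i+1$. If $\opt(Q)\leq p$ and
$h\neq E$, then some index is ready. To see this, take as $y$ the first
configuration of an optimal processing that is not contained in $h$.

\subsection{Width One}

Let $o_i(h)$ be the number of pallets that are open in $h$ and have a bin among
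the first $h_i$ bins of $q_i$. Consider the on-line algorithm that moves from
$h$ to a configuration $h+e_i$ with the least value $o_i(h+e_i)$.

For the analysis let $p=\opt(Q)$. If $i$ is ready by means of $y$, then every
pallet counted by $o_i(h+e_i)$ is open in $y$. So the least value is at most
$p$. Removing bins from other sequences does not increase $o_i$. Hence
$f(h)\leq\sum_io_i(h)\leq kp$ at all times. Theorem~\ref{th-narrow} with $w=1$
and large $p$ gives the matching lower bound.

\begin{theorem}\label{th-online}
For every $c\geq1$, the best competitive ratio of a deterministic on-line
algorithm that sees the next $c$ bins of each of the $k$ sequences and knows the
sizes of their pallets is $k$.
\end{theorem}

\subsection{Width $k$}

A configuration $z$ is {\em $i$-tight} if $f(x)\geq f(z)$ for all
configurations $x\subseteq z$ with $x_i=z_i$.

\begin{lemma}\label{lem-tight}\mbox{}
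\begin{enumerate}[(a)]
\item If $z$ is $i$-tight and $x_i\geq z_i$, then $f(x\cup z)\leq f(x)$.
\item If $y$ is $i$-tight, $z$ is $j$-tight, $y_i\geq z_i$, and $y_j\geq z_j$,
then $y\cup z$ is $i$-tight.
\item Every reachable $x$ contains a reachable $i$-tight $y$ with $y_i=x_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) follows from $f(x\cap z)\geq f(z)$ and (\ref{eq-sub}). For (b), let
$x\subseteq y\cup z$ with $x_i=y_i$. Applying (a) twice gives
$f(x)\geq f(x\cup y)\geq f(x\cup y\cup z)=f(y\cup z)$.

For (c), let $y$ minimize $f$ subject to $y\subseteq x$ and $y_i=x_i$. It is
$i$-tight. Let $P$ be a path of cost at most $p$ from $\emptyset$ to $x$. Every
$X$ on $P$ satisfies $f(X\cup y)\geq f(y)$, and hence $f(X\cap y)\leq f(X)$. So
$P\cap y$ shows that $y$ is reachable.
\end{proof}

\begin{theorem}\label{th-two-ub}
There is a deterministic cutting rule with lookahead $0$, width $k$, and
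ratio $2$.
\end{theorem}

\begin{proof}
The rule maintains a configuration $h$, and a {\em plan} for each index $i$ that
is ready at $h$. The plan is a path of cost at most $2p$ from $\emptyset$ to an
$i$-tight configuration $z\subseteq h+e_i$ with $z_i=h_i+1$ and $f(z)\leq p$.
Initially $h=\emptyset$, and the plan for $i$ removes the first bin of $q_i$.

To {\em advance} a ready index $j$, whose plan ends in $z$, replace $h$ by
$h'=h+e_j$. The other ready indices stay ready and keep their plans. Let $i$ be
ready at $h'$, where $i=j$ or $i$ was not ready at $h$. By
Lemma~\ref{lem-tight}(c) there is a path $P$ of cost at most $p$ from
$\emptyset$ to an $i$-tight $y\subseteq h'+e_i$ with $y_i=h'_i+1$. We have
$y_j\geq h_j+1=z_j$. This is clear for $i=j$, and for $i\neq j$ its failure
would make $i$ ready at $h$.

The new plan for $i$ is the old plan for $j$, followed by $P\cup z$. Its cost is
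at most $2p$, because $f(X\cup z)\leq f(X)+f(z)$. It ends in
$y\cup z\subseteq h'+e_i$. By Lemma~\ref{lem-tight}(a) and (b) this
configuration is $i$-tight and satisfies $f(y\cup z)\leq f(y)\leq p$.

If no index is ready at $h'$, then $h'=E$. In this case we extend the old plan
for $j$ by $P\cup z$ for an optimal processing $P$. This path has cost at most
$2p$ and is the only plan from then on.

In round $\ell$ we advance indices as long as some plan ends below level $\ell$,
always choosing the index of such a plan. Then $L_\ell$ consists of the shortest
initial parts of the plans that reach level $\ell$. There are at most $k$ of
them. Since new plans extend old ones, each extends a member of $L_{\ell-1}$.
Finally, the first $h_i$ bins of $q_i$ always lie in a configuration of level
less than $\ell$. So all bins of all configurations $h+e_i$ have been shown, and
the rule uses no others.
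\end{proof}

This rule has to test reachability, and we do not claim that it runs in
polynomial time. It shows that the constant $2$ in Theorem~\ref{th-two-lb} is
best possible.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{An Exact Cutting Rule}\label{sec-exact}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Whenever the search becomes too large, we will find a set of bins that can be
removed without interruption and glue it into one block.

\subsection{Block Systems}

A {\em block system} consists of a partition of $E$ into {\em blocks}, an order
of the bins within each block, and $k$ {\em lists} of blocks. A block occurs in
at least one list, possibly in several, and at most once in each. A {\em state}
is a union of blocks that contains from every list exactly the blocks of a
prefix. From now on $x_i$ is the number of blocks of list $i$ in the state $x$.
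These numbers determine $x$. States are closed under union and intersection. For
states $x\subseteq y$, let $[x,y]$ be the set of states between them.

A {\em route} is a sequence of states, each of which adds one block to its
predecessor. Adding the bins of these blocks one at a time, in their order,
gives the {\em points} of the route. They include its states. The {\em cost} of
a route is the maximum of $f$ over its points. A route from $\emptyset$ to $E$
is {\em complete}, and it is {\em feasible} if in addition its cost is at most
$p$. We require two properties of a block system.
\begin{enumerate}[(B1)]
\item There is a complete route, and all points of all routes are
configurations.
\item Let $\beta$ be a block of at least two bins. The differences
$f(x\cup\beta')-f(x)$, where $\beta'$ runs through the initial parts of $\beta$,
are the same for all states $x$ to which $\beta$ can be added. The least of them
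is attained at $\beta'=\emptyset$ or at $\beta'=\beta$.
\end{enumerate}
In the {\em trivial} system the blocks are single bins and the lists are the
sequences. The definitions are invariant under {\em reflection}, which reverses
all orders and complements all states and points.

For a route $\sigma$ and a state $z$, both $\sigma\cup z$ and $\sigma\cap z$ are
routes. By (B1) there is thus a route from $x$ to $y$ whenever $x\subseteq y$. A
{\em minimum} of $[x,y]$ is a state in it with the least value of $f$. By (B2),
no point of a route within $[x,y]$ has a smaller value. Therefore (\ref{eq-sub})
gives, for every point $X$ of a route from $x$ to $y$ and every $z\in[x,y]$,
\begin{align}
f(X\cup z)&\leq f(X)\quad\text{if $z$ is a minimum of $[x,z]$},\label{eq-up}\\
f(X\cap z)&\leq f(X)\quad\text{if $z$ is a minimum of $[z,y]$}.\label{eq-down}
\end{align}

We use the constants
\[
M=(2k^2p+1)(6p+5)+2,\qquad K=k^2(k+1)(M+1),\qquad
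\Lambda_0=1,\qquad\Lambda_j=j!\,K^{2j-1}\quad(j\geq1).
\]

\begin{lemma}[Reduction Lemma]\label{lem-red}
Suppose that we are given $\Lambda_k+1$ states with $f\leq p$ in a block system.
By inspecting only the blocks in their union, we can either conclude that there
is no feasible route, or merge at least two of these blocks into one block
$\beta$ such that the following holds.
\begin{enumerate}[(a)]
\item The result is a block system, and $f(\beta)\leq k^2p+2p$.
\item Every new route is, as a sequence of points, an old route.
\item If the old system has a feasible route, then so has the new one.
\end{enumerate}
\end{lemma}

The proof takes the next two subsections.

\subsection{Free Intervals}

A {\em window} is an interval $[A,B]$ with $A\neq B$. We put $D=B\setminus A$
and $I=\{i\mid A_i<B_i\}$, and call $|I|$ the {\em dimension}. The blocks of $D$
occur only in the lists of $I$. We write $x\ll y$ if $x_i<y_i$ for all $i\in I$.
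The {\em projection} of a set $X$ is $\rho(X)=(X\cup A)\cap B$.

A pallet is {\em inner} if all its bins lie in $D$. The $f(D)$ pallets with bins
both in and outside $D$ are {\em terminals}. Let $g(X)$ be the number of inner
pallets that are open in $X$. Then $g$ is submodular, and
$g(\rho(X))=g(X)\leq f(X)$.

The {\em status} of a terminal in $X$ tells whether $X$ contains none, some but
not all, or all of its bins in $D$. An interval $[Y,Y']$ with $A\ll Y$ and
$Y'\ll B$ is {\em free} if every terminal has the same status in $Y$ and in
$Y'$. It then has this status in all sets in between. Consequently there is a
function $\gamma\geq0$ such that
\begin{equation}\label{eq-sep}
f(X)=g(X)+\gamma(X\setminus D)\qquad
\text{whenever } Y\subseteq\rho(X)\subseteq Y'.
\end{equation}
In particular $f-g$ is constant between $Y$ and $Y'$. There the two functions
have the same minima, and (\ref{eq-up}) and (\ref{eq-down}) hold for $g$.

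Fix a free interval and states $x\subseteq y$ in it. A {\em passage} from $x$ to
$y$ is a route whose projection leads from $x$ to $y$. Every state $s$ of a
passage satisfies $A_i<s_i<B_i$ for $i\in I$, so the next block of list $i$
belongs to $D$. Hence the {\em outer} blocks added by the passage, those outside
$D$, occur in no list of $I$. We may therefore replace the projection by any
route from $x$ to $y$ and interleave its blocks arbitrarily with the sequence of
outer blocks. Such a {\em rearrangement} is again a passage, with the same first
and last state.

If $y\neq x$ is a minimum of $[x,y]$, we define the {\em first leg} of $[x,y]$.
It is a route $\pi$ from $x$ to a state $u$, and $\lambda$ denotes the maximum
of $g$ over its points.
\begin{itemize}
\item If $g(x)=g(y)$, let $u=y$ and choose $\pi$ such that $\lambda$ is least.
\item If $g(x)>g(y)$, consider all routes from $x$ to states $u\in[x,y]$ with
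$g(u)<g(x)$. Choose $\pi$ such that $\lambda$ is least and, subject to this,
$g(u)$ is least.
\end{itemize}
In both cases $u$ is a minimum of $[x,u]$. In the second case this holds because
a minimum $v$ of $[x,u]$ is reached by the route $\pi\cap v$, on which
$g\leq\lambda$ by (\ref{eq-down}).

\begin{lemma}\label{lem-rearr}
Consider a passage from $x$ to $y$ of cost at most $p$.
\begin{enumerate}[(a)]
\item For every minimum $z$ of $[x,y]$ there is a rearrangement of cost at most
$p$ whose projection visits $z$.
\item Let $y\neq x$ be a minimum of $[x,y]$, and let $\pi$ be the first leg.
Then $\lambda\leq p$, and there is a rearrangement of cost at most $p$ whose
projection begins with $\pi$ and in which no outer block interrupts $\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sigma$ be the projection of the passage. We compute costs by
(\ref{eq-sep}).

(a) Choose a state $s$ of the passage for which $\gamma(s\setminus D)$ is least.
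Before $s$ replace each projected point $X$ by $X\cap z$, and after $s$ by
$X\cup z$. By (\ref{eq-up}) and (\ref{eq-down}) no value increases. At $s$
insert the rest of $\sigma\cap z$ and the beginning of $\sigma\cup z$, which
lead from $\rho(s)\cap z$ via $z$ to $\rho(s)\cup z$. Every point $X$ of
$\sigma$ occurred together with the $\gamma$-value of some state of the passage,
so $g(X)+\gamma(s\setminus D)\leq p$. Hence the inserted points have value at
most $p$ as well.

(b) Let $X^*$ be the first point of $\sigma$ with $g(X^*)\geq\lambda$. It
exists, and all earlier states of $\sigma$ have $g\geq g(x)$. This is immediate
if $g(x)=g(y)$. Otherwise it follows by applying the minimality of $\lambda$ to
the part of $\sigma$ up to its first state with $g<g(x)$.

Let $s$ be the state of the passage at which the block leading to $X^*$ is
started, or the first state if $X^*=x$. Then
$\lambda+\gamma(s\setminus D)\leq p$. Before $s$ we add only the outer blocks,
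leaving the projection at $x$. This increases no value, since these blocks were
accompanied by states of $\sigma$ with $g\geq g(x)$. At $s$ we insert $\pi$ and
then $\sigma\cup u$ up to $\rho(s)\cup u$. Here $g\leq\lambda$, by (\ref{eq-up})
and the choice of $X^*$. After $s$ we replace each projected point $X$ by
$X\cup u$, which by (\ref{eq-up}) increases no value.
\end{proof}

\subsection{Proof of the Reduction Lemma}

For a window let $\cT=\{x\in[A,B]\mid g(x)\leq p\}$. A window of dimension $j$
is {\em crowded} if $f(D)\leq(k+1-j)kp$ and we are given $\Lambda_j+1$ members
of $\cT$. We start with the window from $\emptyset$ to the union of the given
states. This union is the union of at most $k$ of them, so $f(D)\leq kp$ and the
window is crowded.

We show that a crowded window yields either the conclusion of the lemma or a
crowded window of smaller dimension inside it. Since dimensions are positive,
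this proves the lemma.

\paragraph{Step 1: A chain of witnesses.}
Fix $i_0\in I$ and put $Y_0=A\in\cT$. Given $Y_t$, choose for each $i\in I$ a
state $W_{t,i}\in\cT$ whose $i$-th coordinate is largest subject to
$Y_t\not\ll W_{t,i}$. Note that $Y_t$ itself is a candidate. Put
\[
\cU_t=\{x\in\cT\mid x_i>(W_{t,i})_i\text{ for all }i\in I\}.
\]
Stop if $\cU_t=\emptyset$ or $t=M$. Otherwise let $Y_{t+1}$ be a member of
$\cU_t$ with the least coordinate $i_0$. Then $Y_t\ll Y_{t+1}$, and
\begin{equation}\label{eq-chain}
\text{every $x\in\cT$ satisfies $Y_t\ll x$ or $x\ll Y_{t+1}$.}
\end{equation}
The states $Y_t$ and $W_{t,i}$ are the {\em witnesses}. There are at most
$K/k^2$ of them. A state $x$ is {\em covered} by a witness $w$ if neither
$x\ll w$ nor $w\ll x$.

Every $x\in\cT$ that lies outside some $\cU_t$ is covered. Take the least such
$t$. Then $x\not\ll Y_t$, by the choice of $Y_t$. If $Y_t$ does not cover $x$,
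we have $Y_t\ll x$. Choose $i$ with $x_i\leq(W_{t,i})_i$. Then
$W_{t,i}\not\ll x$, and $x\ll W_{t,i}$ would imply $Y_t\ll W_{t,i}$. So
$W_{t,i}$ covers $x$.

\paragraph{Step 2: Many covered states give a smaller window.}
Suppose that we know a family $\cX$ of $\Lambda_j+1$ covered members of $\cT$.
Classify them by a covering witness $w$ and by the sets
\[
I^-=\{i\mid x_i<w_i\},\qquad I^+=\{i\mid x_i>w_i\}.
\]
These are disjoint proper subsets of $I$. Within its class, $x$ is determined by
$x\cap w$ and $x\cup w$. If every class had at most $\Lambda_{|I^-|}$ different
sets $x\cap w$ and at most $\Lambda_{|I^+|}$ different sets $x\cup w$, we would
obtain
\[
|\cX|\leq\frac{K}{k^2}\sum_{\substack{0\leq a,b<j\\a+b\leq j}}
\frac{j!}{a!\,b!}\,\Lambda_a\Lambda_b
\leq\frac{K}{k^2}\cdot j^2\cdot j!\,K^{2j-2}\leq\Lambda_j.
\]
So, up to reflection, some class provides $\Lambda_{j'}+1$ different sets
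$x\cap w$, where $j'=|I^-|<j$. Here $j'\geq1$, since otherwise $x\cap w=w$
throughout the class.

Let $A'$ be the intersection of these sets. The window $[A',w]$ has dimension
$j'$. Its inner pallets are inner pallets of $[A,B]$, so at most $g(x)\leq p$ of
them are open in $x\cap w$. The state $A'$ is the intersection of $w$ with at
most $j'$ members of $\cX$, one for each list in $I^-$. A terminal of the new
window is an old terminal, or an old inner pallet that is open in $w$ or in one
of these members. Thus
\[
f(w\setminus A')\leq f(D)+(j'+1)p\leq(k+1-j')kp,
\]
and the new window is crowded.

If Step~1 ended with $\cU_t=\emptyset$, then all of $\cT$ is covered and we are
done. From now on we assume that $Y_0\ll\cdots\ll Y_M$ are defined. Members of
$\cT$ that are contained in $Y_M$ lie outside $\cU_M$ and are covered.

\paragraph{Step 3: States that can be prescribed.}
Divide the chain $Y_1,\ldots,Y_{M-1}$ into $2k^2p+1$ pieces of $6p+5$ steps.
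There are at most $k^2p$ terminals, and each changes its status at most twice.
So some piece $V_0\ll\cdots\ll V_{6p+5}$ spans a free interval.

The projection of any feasible route visits every interval $[V_t,V_{t+1}]$.
Indeed, its states belong to $\cT$. Let $x$ be the first of them with
$V_t\ll x$. Its predecessor $x^-$ satisfies $x^-\ll V_{t+1}$ by
(\ref{eq-chain}). The block $x\setminus x^-$ is the next block of some list of
$I$, so it lies in $V_{t+1}$. Hence $x\in[V_t,V_{t+1}]$.

Let $t\in\{p+1,5p+4\}$. For $0\leq r\leq p+1$ let $\mu_r$ be the least value of
$g$ on $[V_{t-r},V_{t+r}]$. Since $p\geq\mu_0\geq\cdots\geq\mu_{p+1}\geq0$,
there is an $r\leq p$ with $\mu_r=\mu_{r+1}$. Choose a minimum of
$[V_{t-r},V_{t+r}]$, and call it $z$ for $t=p+1$ and $z'$ for $t=5p+4$. The
projection of a feasible route visits some $x\in[V_{t-r-1},V_{t-r}]$ and some
$y\in[V_{t+r},V_{t+r+1}]$, and the chosen state is a minimum of $[x,y]$. The two
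passages in question do not overlap. By Lemma~\ref{lem-rearr}(a) we can
therefore make the projection visit both $z$ and $z'$. A third application makes
it visit a chosen minimum $v$ of $[z,z']$ as well.

The states $z,v,z'$ do not depend on the route, and $g(z),g(z')\leq p$. Since
$z\subseteq V_{2p+1}$ and $V_{4p+4}\subseteq z'$, the set $z'\setminus z$ has at
least $2p+3$ blocks. So $v\setminus z$ or $z'\setminus v$ has at least $p+2$
blocks. We treat the first case. The second is its reflection.

\paragraph{Step 4: Merging a leg.}
Take the first leg of $[z,v]$, ending in $u$, then the first leg of $[u,v]$, and
so on until $v$ is reached. All legs except possibly the last decrease $g$. So
there are at most $p+1$ legs, and one of them has at least two blocks. If there
is a feasible route, then by Step~3 and repeated use of
Lemma~\ref{lem-rearr}(b) all legs have $\lambda\leq p$, and some feasible route
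runs through each leg without interruption.

We compute each leg by searching from its first state along routes with
$g\leq\lambda$, for increasing $\lambda\leq p$, without leaving $[z,v]$. All
states found belong to $\cT$ and are contained in $Y_M$. If one search finds
$\Lambda_j+1$ states, we stop and apply Step~2. If some leg is not found with
$\lambda\leq p$, there is no feasible route.

Otherwise let $\pi$ be a leg from $x$ to $u$ with at least two blocks. Let
$\beta=u\setminus x$, ordered as in $\pi$. In every list $i\in I$ delete the
blocks contained in $\beta$ and insert $\beta$ behind the first $x_i$ blocks.
This is done even if nothing was deleted from that list.

Every new state is an old state. A new state to which $\beta$ can be added
agrees with $x$ on all lists of $I$, so its projection is $x$ and the old blocks
of $\pi$ can be added to it in turn. This gives (b). By (\ref{eq-sep}), and
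because $u$ is a minimum of $[x,u]$, it also gives (B2) for $\beta$. The other
blocks inherit (B2).

Conversely, consider a complete old route that runs through $\pi$ without
interruption, starting at a state with projection $x$. This state agrees with
$x$ on the lists of $I$, as $A\ll x\ll B$. So the route is a new route. This
gives (c), and (B1) follows by taking any route from $\emptyset$ via $\pi$ to
$E$. Finally, a pallet open in $\beta$ is a terminal, or an inner pallet open in
$x$ or in $u$. Thus $f(\beta)\leq k^2p+2p$, and Lemma~\ref{lem-red} is proved.
\qed

\subsection{The Rule}

\begin{theorem}\label{th-exact-ub}
There is a deterministic exact cutting rule with lookahead $0$ and width
$k\Lambda_k\leq k^{\bigo(k)}p^{4k}$.
\end{theorem}

\begin{proof}
The rule maintains a block system, initially the trivial one. In round $\ell$ it
searches for all states of level at most $\ell$ that are reached from
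$\emptyset$ by a route of cost at most $p$. Whenever it has found $\Lambda_k+1$
of them, it applies Lemma~\ref{lem-red} and restarts the search. Since
$\opt(Q)\leq p$, a feasible route always exists, and each application decreases
the number of blocks. Only bins that have been shown are inspected or merged.

When a search ends with at most $\Lambda_k$ states, consider the configurations
$X$ that are the first point of level $\ell$ on some route from $\emptyset$ of
cost at most $p$. There is at least one. Each is determined by the preceding
state and the next block, so there are at most $k\Lambda_k$. By
Lemma~\ref{lem-red}(b), the route to $X$ was already a route in round $\ell-1$.
Its first point of level $\ell-1$ is therefore the end of a path in
$L_{\ell-1}$. We extend that path along the route to $X$ and put it into
$L_\ell$, once for each $X$. All kept paths have cost at most $p$. The bound on
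the width follows from $K=\bigo(k^5p^2)$.
\end{proof}

Together with Theorem~\ref{th-exact-lb} we obtain the following.

\begin{corollary}
For $p>k^2$ and every lookahead depending only on $k$ and $p$, the least width
of an exact cutting rule is $p^{\Theta(k)}$.
\end{corollary}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Parameterized Algorithms}\label{sec-fpt}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We use the following known result \cite{Sch00}. Let a family of subsets of a
finite set be closed under union and intersection. Suppose that its least and
greatest members are known, as well as the least member containing any given
element of the greatest. Then a submodular function on this family can be
minimized with a number of evaluations and other operations that is polynomial
in the size of the ground set.

\begin{theorem}\label{th-time}
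The {\sc FIFO Stack-Up} problem can be solved in time $(kp)^{\bigo(k)}\cdot n$.
If a processing of cost at most $p$ exists, one is found within the same time.
\end{theorem}

\begin{proof}
Run the search of Theorem~\ref{th-exact-ub} without a bound on the level. Reject
if Lemma~\ref{lem-red} reports that there is no feasible route. If a search ends
with at most $\Lambda_k$ states, accept if and only if it has found $E$. There
are fewer than $n$ merges. So it suffices to perform one search and one
application of the lemma in time $\Lambda_k^{\bigo(1)}$.

We count the bins of each pallet once, and keep all lists and block orders as
linked lists. For each block $\beta$ we store the at most $k^2p+2p$ pallets open
in $\beta$, with their numbers of bins in $\beta$. For a merged block we also
store the largest of the differences in (B2).

Each state found by a search adds one block to an earlier one, so the union of
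these states has at most $\Lambda_k$ blocks. On unions of these blocks, the
stored data give $f$, $g$, all statuses, and the cost of adding a block in time
$\Lambda_k^{\bigo(1)}$. The maximum of $g$ inside a block is needed only within
a free interval, where $f-g$ is constant.

The witnesses and the states $z,z',v$ are found by $\Lambda_k^{\bigo(1)}$
minimizations of $g$ over the states that obey given bounds on their
coordinates. Such a family is closed under union and intersection, and the
transitive closure of the list orders yields the required description or shows
that it is empty. The cited result applies. The remaining work consists of
sorting and searching families of at most $\Lambda_k+1$ states, in at most $k$
windows.
\end{proof}

Karger's idea of preserving cuts by random sampling \cite{Kar99} removes the
dependence on $p$ at the price of a small error.

\begin{theorem}
For $0<\varepsilon\leq1$ there is a randomized algorithm of running time
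$(k/\varepsilon)^{\bigo(k)}n^{\bigo(1)}$ that finds a processing of cost at most
$(1+\varepsilon)\opt(Q)$ with probability at least $1-1/n$.
\end{theorem}

\begin{proof}
We try all $p\leq m$ and return the cheapest processing found. Put
$\mu=27(k+1)\ln(n+1)/\varepsilon^2$ and $p'=(1+\varepsilon/3)\mu$. If
$p\leq\mu$, apply Theorem~\ref{th-time} directly. Otherwise keep each pallet
independently with probability $\mu/p$, and apply the theorem to the bins of the
kept pallets with $\lfloor p'\rfloor$ places. Insert the other bins into the
resulting processing in any way that respects the sequences.

Consider $p=\opt(Q)>\mu$. The number $f'(x)$ of kept pallets that are open in a
configuration $x$ is binomially distributed with mean $\mu f(x)/p$. By the
Chernoff bounds, a fixed $x$ violates one of the implications
\[
f(x)\leq p\ \Rightarrow\ f'(x)\leq p',\qquad
f(x)>(1+\varepsilon)p\ \Rightarrow\ f'(x)>p'
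\]
with probability at most $e^{-\varepsilon^2\mu/27}=(n+1)^{-k-1}$. For the second
one we use $1+\varepsilon/3\leq(1-\varepsilon/3)(1+\varepsilon)$. There are at
most $(n+1)^k$ configurations. If the implications hold for all of them, then a
processing is found, and its cost is at most $(1+\varepsilon)p$.

The running time is $(k\ln(n+1)/\varepsilon)^{\bigo(k)}n^{\bigo(1)}$. This has
the claimed form, since $(\ln(n+1))^d\leq d!\,(n+1)$ for every positive
integer $d$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions and Outlook}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Table~\ref{tab} summarizes how far cuts with a bounded lookahead can reduce the
breadth first search of \cite{GRW15}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|l|}
\hline
ratio & necessary width & sufficient width & Theorems\\
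\hline
$k$ & $1$ & $1$ & \ref{th-online}\\
$2$ & $k/2$ & $k$ & \ref{th-narrow}, \ref{th-two-ub}\\
$2-\varepsilon$ & $2^{\varepsilon k/4-2}$ & $k^{\bigo(k)}p^{4k}$
  & \ref{th-two-lb}, \ref{th-exact-ub}\\
$1$ & $\binom{\lceil p/2\rceil+k-3}{k-1}$ & $k^{\bigo(k)}p^{4k}$
  & \ref{th-exact-lb}, \ref{th-exact-ub}\\
\hline
\end{tabular}
\caption{Width of deterministic cutting rules. The lower bound for ratio
$2-\varepsilon$ holds for infinitely many $p$, the others for all $p\geq5$.}
\label{tab}
\end{table}

For fixed $k$ the optimal exponent of $p$ lies between $k-1$ and $4k$, and we
have not determined it. The constants of our exact rule are large, and we have
not tested whether merging blocks pays off on practical instances. It also
remains open whether ratio $2$ and width $k$ can be attained by a rule that is
not given $p$.

\end{document}
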